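# Indirect Stochastic Gradient Quantization with Correlated Signals and Its Optimality for Gaussian Signals in Wide Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic gradient of a layer is the product of a backward and a forward signal. Abdi and Fekri showed that dithered quantization of these factors is unbiased and bounded its variance. We replace their bound by the value of a log-determinant program that accounts for correlations within and between the signals. With shared randomness and variable-length codes, this value is attainable for all signals whose second-moment matrix is dominated by a known matrix. Our main result is a matching lower bound for Gaussian signals and arbitrary unbiased decoders. It is asymptotically exact when the covariance is well conditioned, the two layer widths are comparable and much larger than the batch size, and the rate is fixed and at least $\log_2 3$ bits per entry, the smallest rate of the original scheme. For an encoder that sees both signals, nothing else is assumed. When each signal has its own encoder, we also require that the canonical correlation remaining after quantization be at most $1/2$. This holds at all sufficiently high rates, and we show that it cannot simply be removed.

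## 1 Introduction

When a large model is trained on many workers, exchanging stochastic gradients (SG) can cost more than computing them. For an $m\times n$ layer and a batch of size $L$, the SG is $G=\frac1L\Delta X^{\mathsf T}$, where $X$ and $\Delta$ are the forward and backward signals. Earlier work on compressing such a matrix includes the following.

1. *Direct quantization.* Methods such as QSGD (Alistarh et al. 2017) randomly round the entries of $G$ and ignore its factorization.

2. *Indirect quantization (ISGQ).* Abdi and Fekri (2020) apply dithered quantizers with $2K_x+1$ and $2K_d+1$ levels to $X$ and $\Delta$. Their Theorem 2 shows that the product is unbiased and that quantization adds a variance of order at most $\frac{mn}{L}\mathbb E\|X\|_\infty^2\|\Delta\|_\infty^2$. For independent normal signals, it bounds the total variance by
$$\frac{mn}{L}\sigma_x^2\sigma_d^2\Big(1+\frac{\ln(\sqrt2nL)}{3K_x^2}\Big)\Big(1+\frac{\ln(\sqrt2mL)}{3K_d^2}\Big).\tag{1}$$

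3. *Quantized matrix multiplication.* Ordentlich and Polyanskiy (2024) remove such logarithms with nested lattices, and find the optimal mean squared error for independent matrices with i.i.d. Gaussian entries. They later use covariance information when only one factor is quantized (Ordentlich and Polyanskiy 2026). Ang, Kim, and Pilanci (2026) treat correlated factors, for scalar quantizers at high rate. Sao et al. (2026) prove a nuclear-norm limit for dithered scalar quantization after a change of basis.

**Contribution.** Correlation between the signals is one of the motivations of Abdi and Fekri, and a nonzero gradient is itself such a correlation. Their variance bound does not benefit from it. We give an unbiased scheme that does (Theorem 2). For zero-mean signals with known second moments and a nonzero gradient, its variance constant is strictly below that of Ordentlich and Polyanskiy. We then prove that, for Gaussian signals and under assumptions A1–A4 below, no unbiased scheme with one encoder per signal is asymptotically better, even if the encoders interact (Theorem 3). The same proof determines the optimum over all unbiased compressors, direct ones included. The lower bounds concern wide layers, $L\ll m,n$, which is the regime for which ISGQ was designed.

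Our schemes are assembled from known tools: channel simulation (Li and El Gamal 2018; Li and Anantharam 2021), entropy-coded dithering (Zamir and Feder 1992), binning (Berger 1978), and randomized debiasing (Rhee and Glynn 2015). For a single source, our rate expression appears in Derpich, Østergaard, and Goodwin (2008). The main new result is the lower bound. It borrows an auxiliary Gaussian observation from two-terminal source coding (Wagner, Tavildar, and Viswanath 2008; Wang, Chen, and Wu 2010; Wang and Chen 2013) and a decorrelation step from stochastic localization (Eldan 2020). Those source coding results concern reconstruction of the signals themselves. Here the target is bilinear and the decoder must be unbiased.

## 2 Problem Statement and Motivation

Let $X\in\mathbb R^{n\times L}$ and $\Delta\in\mathbb R^{m\times L}$, and let $G=\frac1L\Delta X^{\mathsf T}$ be a SG of a loss $\mathcal L$, so that $\mathbb EG=\nabla\mathcal L$. Put $d=m+n$ and stack $X$ above $\Delta$ to form $Z\in\mathbb R^{d\times L}$. For a $d\times d$ matrix $M$, we write $M_x$ and $M_\delta$ for its diagonal blocks, $M_{\delta x}$ for its lower left block, and $M^D=\operatorname{diag}(M_x,M_\delta)$. The operator norm is $\|M\|$.

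All parties share a random seed $\omega$, independent of $Z$. For each $\omega$, a scheme sends a word of a prefix-free code, from which the server computes $\widetilde G$. The server may use any decoding rule. We consider three nested classes of schemes.

- *Separate:* one encoder sees only $X$ and another sees only $\Delta$, as in Dithered-ISGQ.
- *Two-party:* the two encoders take turns and also see the bits already sent. All bits reach the server and are counted.
- *Joint:* a single encoder sees $Z$. This class contains all direct methods.

A scheme is *unbiased* if $\mathbb E_\omega\widetilde G=G$ for every input $Z$. Dithered-ISGQ has this property, and it is necessary if $\mathbb E\widetilde G=\nabla\mathcal L$ is to hold for every distribution of $Z$. It implies
$$\mathbb E\|\widetilde G-\nabla\mathcal L\|_F^2=\mathbb E\|G-\nabla\mathcal L\|_F^2+\mathbb E\|\widetilde G-G\|_F^2 .\tag{2}$$
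We call the last term the *added variance*. We want to minimize it with an expected budget of about $LdR$ bits, that is, $R$ bits per entry of $Z$. Dithered-ISGQ always has $R\ge\log_23$.

Our approach rests on the following observation:

*Unbiasedness of the product requires the two quantization errors to be uncorrelated, but the two quantized signals may be strongly correlated. Hence the backward signal can be coded conditionally on the quantized forward signal, and the saved bits can be spent on reducing both errors.*

## 3 Indirect SG Quantization via Noise Matching

Fix a $d\times d$ design matrix $C\succ0$, which is meant to dominate $\frac1L\mathbb EZZ^{\mathsf T}$, and a rate $R>0$. For a noise covariance $N\succ0$, let $s_x=\operatorname{tr}(C_x+N_x)$, $s_\delta=\operatorname{tr}(C_\delta+N_\delta)$, and
$$v(N)=s_xs_\delta-\operatorname{tr}C_x\operatorname{tr}C_\delta,\qquad \Sigma=(C^{-1}+N^{-1})^{-1}.\tag{3}$$
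Call $N$ *feasible* if $\det(I+CN^{-1})\le4^{dR}$, and define
$$V_2(C,R)=\min_{N=N^D\text{ feasible}}v(N),\qquad V_J(C,R)=\min_{N\text{ feasible}}v(N).\tag{4}$$

**Definition** (Stationary Noise). Suppose that $\det(I+CN^{-1})=4^{dR}$. For $\gamma>0$, put $\Theta=\frac\gamma2\operatorname{diag}(I_n/s_x,\,I_m/s_\delta)$. We call $N$ *stationary* for $V_2$, respectively $V_J$, if for some $\gamma>0$
$$N=N^D\text{ and }N\Theta N=\Sigma^D,\qquad\text{respectively}\qquad N\Theta N=\Sigma.\tag{5}$$

For Gaussian signals, $\Sigma$ is the covariance of a column of $Z$ given its noisy version. The canonical correlations between its two blocks are at most $1/2$ exactly when
$$\Sigma\succeq\tfrac12\Sigma^D.\tag{6}$$

**Lemma 1.** *The minima in (4) are attained, and every minimizer is stationary. Suppose further that $\kappa^{-1}I\preceq C\preceq\kappa I$ and $R\ge\log_23$.*

– *Every stationary $N$ satisfies $\|N\|\le8\kappa/(4^R-1)\le\kappa$.*

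– *For $N=N^D$, condition (6) is equivalent to $N^{-1}\succeq(C^{-1})^D-2C^{-1}$. It holds if $C\succeq\frac12C^D$. It also holds if $N$ is stationary and $R\ge\frac12\log_2(1+8\kappa^2)$.*

All proofs are in the supplementary material.

### Matched Indirect SG Quantization

We use the following property of the Poisson functional representation (Li and El Gamal 2018; Li and Anantharam 2021).

**Fact** (Channel Simulation). Let the seed contain i.i.d. samples $Y_1,Y_2,\dots$ from a law $Q$ and an independent Poisson process. An encoder that knows $P\ll Q$ can select an index $k$ such that $Y_k\sim P$ and $\mathbb E[k\mid Y_k]\le1+\frac{dP}{dQ}(Y_k)$.

> **Algorithm 1** Matched-ISGQ, for a feasible $N=N^D$
>
> 1. Let $Q$ be the law of a matrix with $L$ independent $\mathcal N(0,C+N)$ columns.
> 2. Forward pass: simulate $\widetilde X=X+E_x$, where $E_x$ has i.i.d. $\mathcal N(0,N_x)$ columns. The reference law is the upper marginal of $Q$. Send the index.
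> 3. Backward pass: with fresh randomness, simulate $\widetilde\Delta=\Delta+E_\delta$, where $E_\delta$ has i.i.d. $\mathcal N(0,N_\delta)$ columns. The reference law is $Q(\cdot\mid\widetilde X)$. Send the index.
> 4. **return** $\widetilde G=\frac1L\widetilde\Delta\widetilde X^{\mathsf T}$.

This is a two-party scheme, since the second encoder needs $\widetilde X$ but not $X$.

**Theorem 2.** *Let $Z$ have any distribution with $\frac1L\mathbb EZZ^{\mathsf T}\preceq C$. For all $m,n,L$ and $R>0$, Matched-ISGQ has the following properties:*

- P1. *It is unbiased. In particular, $\mathbb E\widetilde G=\nabla\mathcal L$.*
- P2. *$\mathbb E\|\widetilde G-\nabla\mathcal L\|_F^2\le\mathbb E\|G-\nabla\mathcal L\|_F^2+v(N)/L$. For the best $N$, the last term is $V_2(C,R)/L$.*
- P3. *It sends at most $LdR+4\log_2(LdR+2)+4$ bits on average.*

*For any feasible $N$, not necessarily block diagonal, there is a joint scheme satisfying P1 and P3 whose added variance is at most $\big(v(N)+\|N\|\operatorname{tr}(C+N)\big)/L$.*

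**Rate-Distortion Analysis.** For zero-mean signals of covariance $C$ and large $L$, Theorem 3 of Ordentlich and Polyanskiy (2024) gives an error bound of about $V_0/L$, where
$$V_0=\operatorname{tr}C_x\operatorname{tr}C_\delta\,\frac{2\cdot4^R-1}{(4^R-1)^2}.$$
Their code has fixed length and does not need to know $C$. The choice $N=C^D/(4^R-1)$ has $v(N)=V_0$. It is feasible by Fischer's inequality, with slack if $C_{\delta x}\ne0$. Hence $V_J\le V_2\le V_0$, and $V_2<V_0$ whenever $C_{\delta x}\ne0$.

For fixed $C$ and $R\to\infty$, both $V_2$ and $V_J$ equal
$$\big(1+O(4^{-R})\big)\;d\,(\operatorname{tr}C_\delta)^{n/d}(\operatorname{tr}C_x)^{m/d}(\det C)^{1/d}\,4^{-R}.\tag{7}$$
For the lower estimate, put $T_0=\operatorname{diag}\big((\operatorname{tr}C_\delta)I_n,(\operatorname{tr}C_x)I_m\big)$ and use $v(N)\ge\operatorname{tr}(T_0N)\ge d\det(T_0N)^{1/d}$ and $\det N\ge4^{-dR}\det C$. For the upper estimate, take $N$ proportional to $T_0^{-1}$. Thus each canonical correlation $\rho_i$ between the signals contributes a factor $(1-\rho_i^2)^{1/d}$.

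**Computational Complexity.** Generic channel simulation takes exponential time. It can be replaced by dithered scalar quantization of $N^{-1/2}Z$ with step $\sqrt{12}$, followed by entropy coding. For $N=N^D$ this preserves P1 and P2 and costs at most $Ld(R+0.255)+2$ bits (Part B of the supplement). After a one-time factorization, the transforms and linear predictions take $O(Ld^2)$ operations.

**Convergence Analysis.** Suppose that $\mathcal L$ is $\beta$-smooth and bounded below. Suppose also that at every iterate the SG has variance at most $\sigma^2$ and $\frac1L\mathbb EZZ^{\mathsf T}\preceq C$. By P1, P2 and the standard descent bound (Ghadimi and Lan 2013), $T$ steps of size $\alpha\le1/\beta$ with the best $N$ satisfy
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(W_t)\|_F^2\le\frac{2(\mathcal L(W_0)-\inf\mathcal L)}{\alpha T}+\alpha\beta\Big(\sigma^2+\frac{V_2(C,R)}L\Big).\tag{8}$$

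### Optimality of Indirect SG Quantization

We now show that P2 cannot be improved asymptotically, under the following assumptions.

- **A1.** The columns of $Z$ are i.i.d. $\mathcal N(0,C)$.
- **A2.** $\kappa^{-1}I\preceq C\preceq\kappa I$ and $\kappa^{-1}\le m/n\le\kappa$.
- **A3.** $R\ge\log_23$.
- **A4.** $N$ is stationary for $V_2$ and satisfies (6).

**Theorem 3.** *Assume A1–A4 and let $\eta\ge0$. Every unbiased two-party scheme that sends at most $Ld(R+\eta)$ bits on average satisfies*
$$\mathbb E\|\widetilde G-G\|_F^2\ \ge\ \frac1L\Big[v(N)-c_\kappa d^2\big(\eta+(L/d)^{1/3}\big)\Big],\tag{9}$$
*where $c_\kappa$ depends only on $\kappa$. If A1–A3 hold and $N$ is stationary for $V_J$, then (9) holds for every unbiased joint scheme with this budget.*

For fixed $\kappa$ and $R$, the lower estimate in (7) shows that $v(N)$ is at least a constant times $d^2$. Theorems 2 and 3 and Lemma 1 therefore give the following.

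**Corollary 4.** *Fix $\kappa$ and $R$, assume A2–A3, and let $d\to\infty$ with $L=o(d)$. Consider all distributions with $\frac1L\mathbb EZZ^{\mathsf T}\preceq C$, and unbiased schemes that send at most $LdR+(Ld)^{3/4}$ bits on average under each of them.*

– *The minimax added variance of joint schemes is $(1+o(1))V_J(C,R)/L$.*

– *If a minimizer for $V_2$ satisfies (6), that of two-party schemes is $(1+o(1))V_2(C,R)/L$.*

For Gaussian signals, the second encoder does not even need to see the first message.

**Theorem 5.** *Assume A1–A4. There is an unbiased separate scheme that sends $LdR+O((Ld)^{2/3})$ bits on average and has added variance at most $\big(v(N)+O(d^2/\sqrt{Ld})\big)/L$. The constants depend only on $\kappa$ and $R$.*

*Remark 1.* Any $N$ to which Theorem 3 applies is a global minimizer in (4). To see this, take a feasible competitor $N'$ and replace $C,N,N'$ by their Kronecker products with $I_q$. This preserves feasibility and the assumptions, and multiplies $v$ by $q^2$. Comparing Theorems 2 and 3 with $L=1$ and $q\to\infty$ gives $v(N)\le v(N')$.

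## 4 Application to Distributed Training of Neural Networks

Backpropagation supplies $X$ and $\Delta$ for every fully connected layer, so Algorithm 1 applies layer by layer. Theorem 2 allows sparse signals, nonzero means and dependent samples. If $P$ workers use independent batches and seeds, averaging their estimates divides the last term of (8) by $P$.

The lower left block of the true second-moment matrix $C_0=\frac1L\mathbb EZZ^{\mathsf T}$ is $\nabla\mathcal L$, so the server cannot be expected to know $C_0$ exactly. Three facts show that a coarse estimate is enough.

- A wrong $C$ never introduces bias. The added variance of Algorithm 1 depends on the signals only through $\|X\|_F$ and $\|\Delta\|_F$, by (12). A wrong guess of the correlations affects the number of bits, by (11).
- If $C_0\preceq C\preceq(1+\epsilon)C_0$, then P3 holds and $V_2(C,R)\le(1+\epsilon)^2V_2(C_0,R)$. This follows by multiplying the optimal noise covariance for $C_0$ by $1+\epsilon$.
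- The matrix $\frac1L\widetilde Z\widetilde Z^{\mathsf T}-N$, formed from the quantized signals, is an unbiased estimate of $C_0$. Both ends can average it over past batches without further communication.

Theorem 3 holds even for schemes that know $C_0$ exactly.

## 5 Numerical Example

We evaluate the formulas in one model; no training experiments were run. Let $m=n$, $C_x=C_\delta=I$ and $C_{\delta x}=\rho I$ with $0\le\rho<1$. Then $N=\nu I$ is stationary for $V_2$ when $(1+\nu)^2-\rho^2=16^R\nu^2$, that is,
$$\nu=\frac{1+\sqrt{1+(16^R-1)(1-\rho^2)}}{16^R-1}.$$
By Lemma 1, condition (6) holds if $\nu\le1-\rho^2$, or equivalently $16^R\ge1+3/(1-\rho^2)$. Hence, for every $\rho\le0.98$ and every $R\ge\log_23$, Theorem 3 applies and $V_2=n^2(2\nu+\nu^2)$.

For $V_J$, a stationary $N$ has eigenvalues $\nu_\pm$ on the eigenspaces of $C$ with eigenvalues $1\pm\rho$. They are determined by the rate constraint and by $\nu_++\nu_+^2/(1+\rho)=\nu_-+\nu_-^2/(1-\rho)$.

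Table 1: Added variance in units of $n^2/L$, at $R=\log_23$.

| $\rho$ | 0 | 0.5 | 0.9 | 0.98 |
|---|---|---|---|---|
| Ordentlich–Polyanskiy bound, $V_0$ | 0.266 | 0.266 | 0.266 | 0.266 |
| Separate or two-party optimum, $V_2$ | 0.266 | 0.232 | 0.130 | 0.077 |
| Joint optimum, $V_J$ | 0.266 | 0.232 | 0.127 | 0.071 |

At the same rate, with $\rho=0$, $n=4096$ and $L=64$, the added variance allowed by (1) is about $26.8$ in these units.

Condition (6) cannot be deleted from Theorem 3. As $\rho\to1$ with $R$ fixed, $\nu$ tends to $2/(16^R-1)$. Part E of the supplement gives a separate scheme whose variance in this limit corresponds to $1/(16^R-1)$ instead.

## 6 Conclusion

We replaced the variance bound of Dithered-ISGQ by a log-determinant program that uses the correlation between the forward and backward signals. Under the stated assumptions, its value is asymptotically the least variance that an unbiased scheme can add in a wide layer. Our lower bound leaves open rates below $\log_23$, batches comparable to or larger than the width, and the exact two-party optimum when (6) fails.

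## Supplementary Material

Conjugation by $\operatorname{diag}(I_n,-I_m)$ maps $M$ to $2M^D-M$. Hence $M\succeq0$ implies $M\preceq2M^D$, and (6) implies $\Sigma\preceq\frac32\Sigma^D$.

### A. Proof of Lemma 1

Large multiples of $I$ are feasible. Every feasible $N$ satisfies $N\succeq4^{-dR}C$, and $v(N)\ge\min(\operatorname{tr}C_x,\operatorname{tr}C_\delta)\operatorname{tr}N$. So the minima are attained. At a minimizer the rate constraint is active, since otherwise $N$ could be scaled down. The gradient of $v$ is $\operatorname{diag}(s_\delta I_n,s_xI_m)$, and that of $\ln\det(I+CN^{-1})$ is $-N^{-1}\Sigma N^{-1}\prec0$. The Lagrange condition, over block-diagonal or over all symmetric matrices, is (5).

For a stationary $N$, define
$$H=I+NC^{-1}=N\Sigma^{-1},\qquad\Omega=H^{\mathsf T}\Theta H.$$
By (5), $\Omega=\Sigma^{-1}\Sigma^D\Sigma^{-1}$ in the case of $V_2$, and $\Omega=\Sigma^{-1}$ in the case of $V_J$. Since $C-\Sigma=C(C+N)^{-1}C$, we have $H(C-\Sigma)H^{\mathsf T}=C+N$. Together with the AM–GM inequality and $\det(\Sigma^{-1}C)=4^{dR}$, this gives
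$$\gamma=\operatorname{tr}\Theta(C+N)=\operatorname{tr}\Omega(C-\Sigma),\qquad\operatorname{tr}\Sigma^{-1}(C-\Sigma)\ge d(4^R-1).\tag{10}$$

In both cases $\Omega\succeq\frac12\Sigma^{-1}$, so $\gamma\ge d(4^R-1)/2\ge4d$. From $\Sigma\preceq N$ and (5) we get $N\Theta N\preceq N$, that is, $N\preceq\Theta^{-1}$. Hence $\operatorname{tr}N_x\le2ns_x/\gamma\le s_x/2$, so $s_x\le2\operatorname{tr}C_x\le2\kappa d$. Likewise $s_\delta\le2\kappa d$. It follows that $\|N\|\le4\kappa d/\gamma\le8\kappa/(4^R-1)$.

A block-diagonal congruence reduces any $M\succ0$ to a direct sum of $2\times2$ correlation matrices and an identity. In that form one sees that $M\succeq\frac12M^D$ if and only if $M^{-1}\succeq\frac12(M^{-1})^D$. Applying this to $\Sigma^{-1}=C^{-1}+N^{-1}$ gives the stated equivalence. If $C\succeq\frac12C^D$, then $(C^{-1})^D-2C^{-1}\preceq0$, so (6) holds. If $N$ is stationary and $4^R\ge1+8\kappa^2$, then $N^{-1}\succeq\kappa I\succeq(C^{-1})^D$, so (6) holds again. ∎

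### B. Proof of Theorem 2

Let $\mathsf D$ be the divergence of $P$ from $Q$ in bits. The Fact and Jensen's inequality give
$$\mathbb E\log_2k\le\mathsf D+\mathbb E_P\log_2\big(1+(dP/dQ)^{-1}\big)\le\mathsf D+1.$$
The Elias delta code for $k$ has length at most $\log_2k+2\log_2(1+\log_2k)+1$. Its expected length is thus at most $\mathsf D+2\log_2(\mathsf D+2)+2$.

By the chain rule, for a given $Z$ the two expected divergences in Algorithm 1 add up to
$$\frac L2\log_2\det(I+CN^{-1})+\frac{\log_2e}2\operatorname{tr}\big[(C+N)^{-1}(ZZ^{\mathsf T}-LC)\big].\tag{11}$$
This has mean at most $LdR$, and P3 follows by Jensen's inequality.

Given $Z$, the errors $E_x$ and $E_\delta$ are independent and centered, and
$$L(\widetilde G-G)=\Delta E_x^{\mathsf T}+E_\delta X^{\mathsf T}+E_\delta E_x^{\mathsf T}.$$
This proves P1. The three terms are orthogonal, so
$$L^2\,\mathbb E\big[\|\widetilde G-G\|_F^2\mid Z\big]=\|\Delta\|_F^2\operatorname{tr}N_x+\|X\|_F^2\operatorname{tr}N_\delta+L\operatorname{tr}N_x\operatorname{tr}N_\delta.\tag{12}$$
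Taking expectations and using (2) proves P2.

*Joint scheme.* Simulate the addition of $\mathcal N(0,N)$ noise to every column of $Z$ in one step, and output $\frac1L\widetilde\Delta\widetilde X^{\mathsf T}-N_{\delta x}$. This is unbiased, and (11) is unchanged. By Wick's formula, each column $z=(x;\delta)$ adds $2\delta^{\mathsf T}N_{\delta x}x+\|N_{\delta x}\|_F^2$ to (12). This is at most $\|N\|(\|z\|^2+\operatorname{tr}N)$. ∎

*Dithered variant.* Subtractive dither with step $\sqrt{12}$ adds independent centered errors of variance one to the entries of $N^{-1/2}Z$. After multiplication by $N^{1/2}$, both P1 and (12) still hold.

Each quantized entry $w$ lies on a randomly shifted grid $\Lambda$. Let $\varphi$ be the conditional density of that entry, given the earlier entries of its column, under $\mathcal N(0,I+N^{-1/2}CN^{-1/2})$. Assign to $w$ the coding probability $\varphi(w)/\sum_{y\in\Lambda}\varphi(y)$. The shift is uniform and independent of the earlier entries, so the denominator has mean $1/\sqrt{12}$. By Jensen's inequality and the second-moment bound, the expected ideal length is at most
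$$\tfrac L2\log_2\det(I+CN^{-1})+\tfrac{Ld}2\log_2(2\pi e/12)\le Ld(R+0.255).$$
Rounding up the lengths of the two messages adds at most two bits.

### C. Proof of Theorem 3

In this part, information is measured in nats, $h$ is differential entropy, and constants in $O(\cdot)$ depend only on $\kappa$. We keep $H$, $\Omega$ and $\gamma$ from Part A. We first bound the entropy of any posterior law that a scheme can produce.

**Lemma 6.** *Let $Z$ have a density $\pi$ with finite entropy and second moments. Let $\Sigma_k$ be the covariance of its $k$-th column, and put $u_k=\operatorname{tr}\Omega(\Sigma_k-\Sigma)$. Suppose either that $N$ is stationary for $V_J$, or that A4 holds and*
$$\pi(Z)=f(X)\,g(\Delta)\exp\big(-\tfrac12\operatorname{tr}Z^{\mathsf T}C^{-1}Z\big).\tag{13}$$
*Then $u_k>-2d$ and*
$$h(\pi)\le\frac L2\ln\det(2\pi e\Sigma)+d\sum_{k=1}^L\ln\Big(1+\frac{u_k}{2d}\Big).$$

*Proof.* We use subadditivity of entropy, the Gaussian maximum entropy bound, and the inequality $\ln\det M\le\ln\det M_0+d\ln(\operatorname{tr}(M_0^{-1}M)/d)$ for $M,M_0\succ0$.

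In the case of $V_J$, they bound the entropy of column $k$ by $\frac12\ln\det(2\pi e\Sigma)+\frac d2\ln(1+u_k/d)$. This suffices, because $1+y\le(1+y/2)^2$.

Now assume A4 and (13). Put $\Gamma=\frac12\Sigma^D$ and $J=\Gamma^{-1}-\Sigma^{-1}$. By (6), $J\succeq0$. Let $S=J^{1/2}Z+\Xi$, where $\Xi$ is an independent standard Gaussian matrix, and denote the columns of $Z$ and $S$ by $z_k$ and $S_k$.

The matrix $C^{-1}+J=\Gamma^{-1}-N^{-1}$ is block diagonal. By (13), $X$ and $\Delta$ are therefore independent given $S$, and $\Gamma_k=\mathbb E\operatorname{Cov}(z_k\mid S)$ is block diagonal.

The covariance of $S_k$ is $F_k=I+J^{1/2}\Sigma_kJ^{1/2}$. Put $F=I+J^{1/2}\Sigma J^{1/2}$, so that $\det F\det\Gamma=\det\Sigma$. From $h(Z)=h(Z\mid S)+h(S)-h(\Xi)$ we obtain
$$h(\pi)\le\frac L2\ln\det(2\pi e\Sigma)+\frac d2\sum_k\Big[\ln\frac{\operatorname{tr}F^{-1}F_k}d+\ln\frac{\operatorname{tr}\Gamma^{-1}\Gamma_k}d\Big].\tag{14}$$

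Write $U_k=\Sigma^{-1}(\Sigma_k-\Sigma)\Sigma^{-1}$. The Woodbury identity gives $J^{1/2}F^{-1}J^{1/2}=\Sigma^{-1}(\Sigma-\Gamma)\Sigma^{-1}$. Hence
$$\operatorname{tr}F^{-1}F_k=d+\operatorname{tr}(\Sigma-\Gamma)U_k.\tag{15}$$

The affine estimator $\mathbb Ez_k+\Gamma J^{1/2}(S_k-\mathbb ES_k)$ of $z_k$ has error covariance
$$\Gamma\Sigma^{-1}\Sigma_k\Sigma^{-1}\Gamma+\Gamma J\Gamma=\Gamma+\Gamma U_k\Gamma.$$
Thus $\Gamma_k\preceq\Gamma+\Gamma U_k\Gamma$. Let $\Pi=\Gamma^{-1}(\Gamma+\Sigma^D-\Sigma)\Gamma^{-1}$. Then $\Pi\succeq0$ because $\Sigma\preceq\frac32\Sigma^D$, and $\Pi^D=\Gamma^{-1}$. Since $\Gamma_k$ and $\Gamma$ are block diagonal,
$$\operatorname{tr}\Gamma^{-1}\Gamma_k=\operatorname{tr}\Pi\Gamma_k\le d+\operatorname{tr}(\Gamma+\Sigma^D-\Sigma)U_k.\tag{16}$$
The right sides of (15) and (16) add up to $2d+\operatorname{tr}\Sigma^DU_k=2d+u_k$. Concavity of the logarithm in (14) finishes the proof. ∎

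We turn to the theorem. By Lemma 1 and A2, $s_x$ and $s_\delta$ are of order $d$, $\|H\|=O(1)$, and $\|\Omega\|=O(\gamma/d)$. As $v(N)=O(d^2)$, we may assume $L\le d$ and $\eta\le1$. In both cases of the theorem $\Omega\succeq\frac23\Sigma^{-1}$, so (10) and A3 give
$$p:=\frac{\gamma}{2d}\ge\frac83.\tag{17}$$
Put $\tau=(L/d)^{1/3}$.

*Step 1: a weak extra observation.* Let $\mathcal M$ consist of the seed and the transmitted bits. The code is prefix-free, so $I(Z;\mathcal M)\le Ld(R+\eta)\ln2$. Let $Y_t=\sqrt t\,Z+\Xi'$ with independent standard Gaussian $\Xi'$, and let $\mathbf K_t=\operatorname{Cov}(\operatorname{vec}Z\mid\mathcal M,Y_t)$.

The derivative formula for the minimum mean squared error (Payaró and Palomar 2009), applied conditionally on $\mathcal M$, reads $\frac{d}{dt}\mathbb E\operatorname{tr}\mathbf K_t=-\mathbb E\|\mathbf K_t\|_F^2$. Since $\mathbb E\operatorname{tr}\mathbf K_0\le\kappa Ld$, there is $t\in(0,\tau]$ with
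$$\mathbb E\|\mathbf K_t\|_F^2\le\kappa Ld/\tau.\tag{18}$$
Fix this $t$ and put $\mathcal F=(\mathcal M,Y_t)$. As $\mathcal M$ and $Y_t$ are independent given $Z$,
$$I(Z;\mathcal F)\le I(Z;\mathcal M)+I(Z;Y_t)\le Ld\big(R\ln2+\eta+\kappa\tau/2\big).\tag{19}$$

Let $\pi$ be the law of $Z$ given $\mathcal F$, with mean $\hat Z$. In a two-party scheme with a fixed seed, the inputs that produce a given transcript form a product set. The likelihood of $Y_t$ also factors over $X$ and $\Delta$. So in that case $\pi$ has the form (13).

*Step 2: the Gram matrix of the posterior mean.* Let $M=\hat Z^{\mathsf T}\Omega\hat Z\in\mathbb R^{L\times L}$. We claim that
$$\mathbb E\operatorname{tr}M^2\le L\gamma^2\big(1+O(\eta+\tau)\big).\tag{20}$$

For each value of $\mathcal F$, choose an orthogonal $O_{\mathcal F}$ that diagonalizes $M$, with eigenvalues $g_1,\dots,g_L\ge0$. Replacing $Z$ by $ZO_{\mathcal F}$ preserves both $h(\pi)$ and the form (13). We apply Lemma 6 to the rotated matrix and let $u_k$ refer to its columns.

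Let $\Psi=Z^{\mathsf T}\Omega Z-\operatorname{tr}(\Omega C)I_L$, and let $\zeta_k$ be the diagonal entries of $O_{\mathcal F}^{\mathsf T}\,\mathbb E[\Psi\mid\mathcal F]\,O_{\mathcal F}$. Splitting the posterior second moment of each column into mean and covariance, and using (10), we get
$$g_k+u_k=\gamma+\zeta_k.\tag{21}$$
By Jensen's inequality and Wick's formula,
$$\mathbb E\sum_k\zeta_k^2\le\mathbb E\|\Psi\|_F^2=(L^2+L)\operatorname{tr}\big[(\Omega C)^2\big]=O(L\gamma^2\tau^3).\tag{22}$$

Put $y_k=u_k/(2d)$. We have $I(Z;\mathcal F)=\frac L2\ln\det(2\pi eC)-\mathbb Eh(\pi)$ and $\det C/\det\Sigma=4^{dR}$. Lemma 6 and (19) then give
$$\mathbb E\sum_k\ln(1+y_k)\ge-L(\eta+\kappa\tau/2).\tag{23}$$

The function $(y-\ln(1+y))/y^2=\int_0^1\frac{r\,dr}{1+ry}$ is decreasing on $(-1,\infty)$. Also $\ln(1+p)\le p/2$ by (17), since $\ln(11/3)<4/3$ and $p/2-\ln(1+p)$ increases for $p>1$. Consequently $\ln(1+y)\le y-y^2/(2p)$ for $-1<y\le p$, and $\ln(1+y)\le p/2+(y-p)$ for $y>p$. With $w=1-y/p$ and its positive and negative parts $w_\pm$, these two bounds read
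$$\ln(1+y)\le\tfrac p2\big(1-w_+^2+2w_-\big).\tag{24}$$

By (21), $w_k=1-y_k/p=(g_k-\zeta_k)/\gamma$. Since $g_k\ge0$, we have $(w_k)_-\le|\zeta_k|/\gamma$. Combining (22)–(24) with the Cauchy–Schwarz inequality yields
$$\mathbb E\sum_k(w_k)_+^2\le L\big(1+O(\eta+\tau)\big).$$
Finally, $0\le g_k/\gamma\le(w_k)_++|\zeta_k|/\gamma$, so Minkowski's inequality and (22) prove (20).

*Step 3: a test matrix.* Let $A\in\mathbb R^{n\times L}$ and $B\in\mathbb R^{m\times L}$ be the upper and lower blocks of $HZ$, with columns $a_k,b_k$ and posterior means $\hat A,\hat B$. Put $T=BA^{\mathsf T}$. Then
$$\hat T:=\mathbb E[T\mid\mathcal F]=\hat B\hat A^{\mathsf T}+\sum_k\operatorname{Cov}(b_k,a_k\mid\mathcal F).$$
The squared Frobenius norm of the sum is at most $L\|H\|^4\|\mathbf K_t\|_F^2$. By (18), its mean is $O(L^2d/\tau)=O(Ld^2\tau^2)$.

For the first term, note that $M=\frac\gamma{2s_x}\hat A^{\mathsf T}\hat A+\frac\gamma{2s_\delta}\hat B^{\mathsf T}\hat B$. Symmetric matrices satisfy $4\operatorname{tr}M_1M_2\le\operatorname{tr}(M_1+M_2)^2$, so
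$$\|\hat B\hat A^{\mathsf T}\|_F^2=\operatorname{tr}\big(\hat A^{\mathsf T}\hat A\,\hat B^{\mathsf T}\hat B\big)\le s_xs_\delta\operatorname{tr}M^2/\gamma^2.$$
With (20) and Minkowski's inequality, this gives
$$\mathbb E\|\hat T\|_F^2\le Ls_xs_\delta+O\big(Ld^2(\eta+\tau)\big).\tag{25}$$

*Step 4: unbiasedness.* We may assume that $\widetilde G$ is square integrable. It is a function of $\mathcal F$ and is unbiased, so
$$\mathbb E\langle\widetilde G,\hat T\rangle=\mathbb E\langle\widetilde G,T\rangle=\mathbb E\langle G,T\rangle,\qquad\mathbb E\|\widetilde G-G\|_F^2=\mathbb E\|\widetilde G\|_F^2-\mathbb E\|G\|_F^2.$$
Expanding $\mathbb E\|L\widetilde G-\hat T\|_F^2\ge0$ now gives
$$L^2\,\mathbb E\|\widetilde G-G\|_F^2\ge2\,\mathbb E\langle LG,T\rangle-\mathbb E\|LG\|_F^2-\mathbb E\|\hat T\|_F^2.\tag{26}$$

We have $\langle LG,T\rangle=\sum_{k,l}(\delta_k^{\mathsf T}b_l)(x_k^{\mathsf T}a_l)$. Because $HC=C+N$, the means of $x_k^{\mathsf T}a_k$ and $\delta_k^{\mathsf T}b_k$ are $s_x$ and $s_\delta$. For $k\ne l$ the corresponding means vanish. Each remaining pairing in Wick's formula is the trace of a product of two matrices of bounded norm, and is $O(d)$. The same computation applies to $\|LG\|_F^2$. Hence
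$$\mathbb E\langle LG,T\rangle=Ls_xs_\delta+O(L^2d),\qquad\mathbb E\|LG\|_F^2=L\operatorname{tr}C_x\operatorname{tr}C_\delta+O(L^2d).$$
Substituting these and (25) into (26), and using $L^2d=Ld^2\tau^3$, proves (9). ∎

### D. Proof of Theorem 5

Put $D=Ld$ and $s=D^{2/3}$, and measure information in bits. The forward encoder is that of Algorithm 1. The backward encoder simulates $\widetilde\Delta=Y_k$, using as reference the unconditional law $q$ of $\widetilde\Delta$. Define
$$i_1=\log_2\frac{q(\widetilde\Delta\mid\Delta)}{q(\widetilde\Delta)},\qquad i_2(y)=\log_2\frac{q(y\mid\widetilde X)}{q(y)},$$
where the numerators are the conditional densities of $\widetilde\Delta$. Let $b_1=I(\Delta;\widetilde\Delta)$ and $b_2=I(\widetilde X;\widetilde\Delta)\le b_1$.

*Binning.* The backward encoder sends a shared uniformly random hash of $k$ of length $\lceil b_1-b_2+4s\rceil$. The server lists the indices $j\le2^{b_1+2s}$ with $i_2(Y_j)\ge b_2-s$ and $\|Y_j\|_F^2\le4\kappa D$. It sets $\hat\Delta$ to the first listed $Y_j$ whose index has the received hash, or to zero if there is none. Since $I(X;\widetilde X)+b_1-b_2=LdR$, the two messages use $LdR+O(s)$ bits on average.

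The $Y_j$ are independent of $\widetilde X$. By Markov's inequality the list has expected size at most $2^{b_1-b_2+3s}$, so a hash collision has probability at most $2^{-s}$. By the Fact,
$$\Pr(k>2^{b_1+2s})\le\Pr(i_1>b_1+s)+2^{1-s}.$$
Each of $i_1-b_1$ and $i_2(\widetilde\Delta)-b_2$ is $\frac12\log_2e$ times a difference of two $\chi^2_{mL}$ variables. Moreover, $\|\widetilde\Delta\|_F^2$ is at most $2\kappa$ times such a variable. Chi-square tail bounds therefore give $\Pr(\hat\Delta\ne\widetilde\Delta)=O(e^{-cD^{1/3}})$ for an absolute $c>0$.

*Debiasing.* Let $\epsilon=D^{-1/2}$, and let $\xi$ be an independent shared Bernoulli$(\epsilon)$ variable. If $\xi=1$, the backward encoder also sends a dithered quantization $\Delta^\circ$ of $\widetilde\Delta$ with step $\epsilon$, using a universal integer code. This adds $O(\epsilon D\log D)=O(s)$ bits on average. The server outputs
$$\widetilde G=\frac1L\Big(\hat\Delta+\frac\xi\epsilon(\Delta^\circ-\hat\Delta)\Big)\widetilde X^{\mathsf T}.$$
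Averaging over $\xi$ and the dither gives $\frac1L\widetilde\Delta\widetilde X^{\mathsf T}$, so the scheme is unbiased for every input. Its added variance exceeds $v(N)/L$ by at most
$$\frac1{\epsilon L^2}\Big(\mathbb E\|(\widetilde\Delta-\hat\Delta)\widetilde X^{\mathsf T}\|_F^2+\frac{\epsilon^2m}{12}\,\mathbb E\|\widetilde X\|_F^2\Big).$$
By the Cauchy–Schwarz inequality, the first expectation is $O(D^2e^{-cD^{1/3}/2})$. The whole expression is thus $O(\epsilon d^2/L)$. ∎

### E. Failure of (9) without Condition (6)

Take the model of Section 5 with $R$ fixed and $L\le n$. Choose $\nu'$ strictly between $1/(16^R-1)$ and $2/(16^R-1)$. The forward encoder simulates $\widetilde X$ with noise covariance $\nu'I$. Apart from a logarithmic overhead, this takes $\frac{nL}2\log_2(1+1/\nu')$ bits, a fixed fraction less than $LdR$. The matrix $\frac1L\widetilde X\widetilde X^{\mathsf T}-\nu'I$ is unbiased for $\frac1LXX^{\mathsf T}$, with added variance $(2\nu'+\nu'^2)(n^2+n)/L$.

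Put $\epsilon=\sqrt{1-\rho}$ and let $\xi$ be a shared Bernoulli$(\epsilon)$ variable. If $\xi=1$, the encoders also send independently dithered quantizations $X',X''$ of $X$ and $\Delta'$ of $\Delta$, all with step $\epsilon$. The server adds $\frac{\xi}{\epsilon L}(\Delta'-X')X''^{\mathsf T}$ to its estimate, which makes it unbiased for $G$.

The entries of $\Delta'-X'$ have variance $O(\epsilon^2)$. Hence the correction adds variance $O(\epsilon n^2/L)$ and costs $O(\epsilon\log(2/\epsilon))$ bits per entry, with absolute constants. For a fixed $\rho$ close enough to $1$ and all large $n$, this separate scheme meets the budget, and its added variance is below $v(\nu I)/L$ by a fixed multiple of $n^2/L$. This violates (9) when $L=o(n)$. ∎
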